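# Convergence of the secant method for semismooth functions: a necessary and sufficient condition on the parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem for the secant method of Bagirov and Ganjehlou rests on a uniform approximation assumption. We show that in dimension $n\ge3$ only continuously differentiable functions satisfy this assumption everywhere. We then remove it without changing the iteration, by replacing vanishing radii and tolerances with *interlaced* ones. For such parameters and any locally Lipschitz objective, every accumulation point at which the objective is semismooth is Clarke stationary. At the other accumulation points the stationarity error is at most $\sqrt n$ times a semismoothness defect, and this factor is sharp. For $n\ge2$ and bounded radii, interlacing is also necessary if all runs on all semismooth functions are to have only stationary accumulation points. For convex functions with bounded level sets, an explicit nonmonotone sequence of vanishing radii suffices, whereas geometrically decreasing radii can fail on a weighted $\ell_1$ norm.

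**Keywords:** nonsmooth optimization, secant method, semismooth functions, Clarke subdifferential.

**Mathematics Subject Classification:** 65K05, 90C26, 49J52.

## 1 Introduction

We study the problem

$$\text{minimize } f(x),\qquad x\in\mathbb R^n, \tag{1}$$

with a locally Lipschitz function $f$. Descent methods for (1) collect subgradients near the current point, and the main difficulty is to find a useful new subgradient after a trial step has failed. Bundle methods and deterministic gradient sampling search along the failed step [8, 14]. Termination of this search is proved under semismoothness-type conditions, and its length has been bounded in terms of a nonconvexity modulus [10]. Gradient sampling draws points at random [3]. Direct search with a covering step reaches local minimizers by sampling a whole neighborhood densely [2]. For general Lipschitz functions, deterministic methods need exponentially many oracle calls in $n$, in the worst case, to find Goldstein stationary points [7, 11].

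The secant method of Bagirov and Ganjehlou [1] avoids this search. It takes one subgradient at the end of the failed step and corrects one coordinate so that the mean value identity holds. The method works in stages, with radii $r_k\to0$ and tolerances $\delta_k\to0$. Theorem 2 of [1] states that all accumulation points are Clarke stationary if the level sets are bounded and the secants approximate subgradients locally uniformly. Kiwiel [9] removed the boundedness of the level sets. To our knowledge, no convergence theorem for this method dispenses with the approximation hypothesis.

In this paper the following results are proved.

1. For $n\ge3$ the uniform hypothesis holds everywhere only if $f$ is continuously differentiable (Proposition 3).
2. The hypothesis can be dropped if the parameters are interlaced, that is, if the method keeps returning to its earlier radii in a suitable order. Semismoothness at the accumulation point alone then gives stationarity. Without it there is a sharp error bound (Theorem 1 and Example 1).
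3. For $n\ge2$ and bounded radii, interlacing is necessary for convergence of all runs on all semismooth functions (Theorem 2). In particular, no choice with $r_k\to0$ has this property.
4. For convex functions with bounded level sets, suitable nonmonotone vanishing radii do work (Theorem 3), although geometric ones can fail (Example 2).

These results concern the secant method itself. Stationarity for semismooth or more general functions is known for the other methods mentioned above. The secant method differs from them in that it needs no inner search, no randomization and no dense sampling. Trying a range of radii at each iteration is also a feature of the method of Davis and Jiang [6], and our simplest schedule resembles the restart sequence of [12].

Section 2 fixes the notation and Section 3 compares secants with subgradients. Section 4 contains the convergence theorem, Section 5 its converse, and Section 6 the results on vanishing radii. Section 7 concludes.

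## 2 Preliminaries

Let $e_1,\dots,e_n$ be the coordinate vectors and $S_1$ the Euclidean unit sphere. Let $B_\rho(x)$ be the closed ball of radius $\rho$ about $x$, and put $B_\rho=B_\rho(0)$ and $t_+=\max\{t,0\}$.

The Clarke subdifferential $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$. The mapping $\partial f$ is locally bounded and has a closed graph [5]. A point is *stationary* if $0\in\partial f(x)$. We put

$$\partial_\rho f(x)=\operatorname{co}\bigcup_{y\in B_\rho(x)}\partial f(y).$$

These compact convex sets decrease to $\partial f(x)$ as $\rho\downarrow0$.

Define

$$\kappa(x,\rho)=\sup\left\{\frac{|f(y)-f(x)-\langle v,y-x\rangle|}{\|y-x\|}:\ 0<\|y-x\|\le\rho,\ v\in\partial f(y)\right\}.$$

We call $\kappa(x)=\lim_{\rho\downarrow0}\kappa(x,\rho)$ the *semismoothness defect* of $f$ at $x$. A locally Lipschitz function is semismooth at $x$ in the sense of Mifflin if and only if it is directionally differentiable at $x$ and $\kappa(x)=0$ [15]. Convex, smooth and piecewise affine functions are semismooth, and so are sums, products and compositions of semismooth functions [13].

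## 3 Secants and subgradients

**Definition 1** ([1]). Let $r>0$, $g\in S_1$ and $v\in\partial f(x+rg)$, and let $i$ be an index with $|g_i|=\max_j|g_j|$. The vector

$$s=v+\frac{f(x+rg)-f(x)-r\langle v,g\rangle}{rg_i}\,e_i \tag{2}$$

is an *$r$-secant* of $f$ at $x$ in the direction $g$.

Note that $|g_i|\ge n^{-1/2}$. Let $S_r^cf(x)$ be the convex hull of all $r$-secants at $x$, and let

$$m_r(x)=\operatorname{dist}\big(0,S_r^cf(x)\big).$$

The first proposition is essentially contained in [1].

**Proposition 1.** *The set $S_r^cf(x)$ is compact, and $(x,r)\mapsto m_r(x)$ is lower semicontinuous on $\mathbb R^n\times(0,\infty)$.*

**Proof:** Let $(x^l,r_l)\to(x,r)$ with $r>0$, and let $w^l\in S^c_{r_l}f(x^l)$. Write $w^l$ as a convex combination of $n+1$ secants. Along a subsequence the indices in (2) are constant, and the weights, directions and subgradients converge. The limiting data are admissible in Definition 1 at $(x,r)$. Hence $w^l$ converges along this subsequence to an element of $S_r^cf(x)$. Both claims follow. □

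**Proposition 2.** *Let $f$ be $L$-Lipschitz on a neighborhood of $B_\rho(\bar x)$. If $r\le\rho/2$, $\theta\in[0,1]$ and $\|x-\bar x\|\le\theta r$, then*

$$m_r(x)\ge\operatorname{dist}(0,\partial_\rho f(\bar x))-\sqrt n\,\big((1+\theta)\kappa(\bar x,\rho)+2L\theta\big). \tag{3}$$

*Consequently,*

$$\liminf_{r\downarrow0}m_r(\bar x)\ge\operatorname{dist}(0,\partial f(\bar x))-\sqrt n\,\kappa(\bar x). \tag{4}$$

**Proof:** Put $y=x+rg$, so that $\|y-\bar x\|\le(1+\theta)r\le\rho$. For $v\in\partial f(y)$,

$$|f(y)-f(x)-\langle v,y-x\rangle|\le\kappa(\bar x,\rho)\|y-\bar x\|+2L\|x-\bar x\|.$$

By (2), every secant lies within distance $\sqrt n((1+\theta)\kappa(\bar x,\rho)+2L\theta)$ of the convex set $\partial_\rho f(\bar x)$. The same is then true of convex combinations of secants, which gives (3). For (4), take $\theta=0$ and let $\rho\downarrow0$. □

The hypothesis used in the proof of [1, Theorem 2], in formula (22) there, is the following.

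**(U)** *For every $\varepsilon>0$ there are $\eta,r_0>0$ such that, for all $y\in B_\eta(x)$ and $r\in(0,r_0)$,*
$$S_r^cf(y)\subset\bigcup_{z\in B_\varepsilon(x)}\partial f(z)+B_\varepsilon .$$

Assumption 1 of [1] is printed with $x$ in place of $y$ on the left side. We denote this weaker, pointwise condition by **(P)**. By (2) and the upper semicontinuity of $\partial f$, condition (P) holds whenever $\kappa(x)=0$. Condition (U) is much more restrictive.

**Proposition 3.** *For $n\ge3$, condition (U) holds at $x$ if and only if $\partial f(x)$ is a singleton. The same is true for $n=2$ if $f$ is Clarke regular at $x$.*

**Proof:** If $\partial f(x)$ is a singleton, all subgradients near $x$ are close to its element. By the mean value theorem the correction in (2) then tends to zero uniformly as $y\to x$ and $r\downarrow0$. This gives (U).

Conversely, assume (U). Put $K=\partial f(x)$, and let $W_i$ be the length of the interval $\{v_i:v\in K\}$. Take a vector $d$ with $d_i=1=\|d\|_\infty$. Let $\mu(d)$ be a limit point of $(f(x)-f(x-td))/t$ as $t\downarrow0$.

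Consider the secants at $y=x-td$ with radius $t\|d\|$ and direction $d/\|d\|$. Their endpoint is $x$, so any $v\in K$ may be used in (2). Passing to the limit in (U), we find that for every $v\in K$ the vector $s$ with

$$s_j=v_j\quad(j\ne i),\qquad s_i=\mu(d)-\sum_{j\ne i}d_jv_j \tag{5}$$

belongs to $K$.

Taking $d=e_i+e_j$ gives $W_j\le W_i$. Thus all $W_i$ have a common value $W$, and the projection of $K$ to the $(i,j)$-plane lies in a square of side $W$. By (5) with $d=e_i\pm e_j$, this projection contains both diagonals of the square. Being convex, it is the whole square.

If $n\ge3$, take $d=e_1+e_2+e_3$ and $i=1$. The sum $v_2+v_3$ ranges over an interval of length $2W$. So (5) gives $2W\le W$, that is, $W=0$.

If $n=2$ and $f$ is regular at $x$, take $d=e_1+e_2$. Then $\mu(d)=-f'(x,-d)=\min_{v\in K}(v_1+v_2)$. The line $s_1+s_2=\mu(d)$ thus supports the square $K$ and also contains one of its diagonals. Again $W=0$. □

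**Corollary 1.** *For $n\ge3$, condition (U) holds at every point if and only if $f$ is continuously differentiable.*

## 4 The secant method and its convergence

We recall the method of [1]. Fix $0<c_2\le c_1<1$ and positive sequences $\{r_k\}$ and $\{\delta_k\}$.

**Algorithm 1.** Direction search at $x$ with radius $r$ and tolerance $\delta$.

*Step 1.* Compute an $r$-secant at $x$ in an arbitrary direction.

*Step 2.* Let $w$ be the shortest vector in the convex hull of the secants computed so far. If $\|w\|<\delta$, stop with a *certificate*.

*Step 3.* Put $g=-w/\|w\|$. If $f(x+rg)-f(x)\le-c_1r\|w\|$, stop and return $(g,w)$.

*Step 4.* Compute an $r$-secant in the direction $g$ and return to Step 2.

**Algorithm 2.** The secant method (Algorithms 2 and 3 of [1]).

*Step 1.* Choose $x^0$ and put $x=x^0$, $k=1$.

*Step 2.* Apply Algorithm 1 at $x$ with $r=r_k$ and $\delta=\delta_k$. If it gives a certificate, put $x^k=x$, increase $k$ by one and repeat Step 2.

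*Step 3.* Otherwise choose $\alpha\ge r_k$ with $f(x+\alpha g)-f(x)\le-c_2\alpha\|w\|$. Replace $x$ by $x+\alpha g$ and return to Step 2.

The work done with a fixed $k$ is *stage $k$*. A *run* is an execution with any admissible choice of initial directions, subgradients, indices in (2) and step lengths. The step $\alpha=r_k$ is always admissible. In [1] the largest admissible $\alpha$ is taken. Our positive results hold for all runs, and our counterexamples use the largest $\alpha$.

Algorithm 1 is finite. Indeed, if $f$ is $L$-Lipschitz near $B_r(x)$, all secants have norm at most $3\sqrt nL$. By inequality (16) of [1], each new secant increases $\|w\|^{-2}$ by at least $(1-c_1)^2/(36nL^2)$. The number of secants is therefore at most

$$2+\frac{36nL^2}{(1-c_1)^2\max\{\delta,m_r(x)\}^2}. \tag{6}$$

Every step in stage $k$ lowers $f$ by at least $c_2r_k\delta_k$. So either the stage ends or the values of $f$ tend to $-\infty$. If it ends, then

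$$m_{r_k}(x^k)<\delta_k,\qquad f(x^{k-1})-f(x^k)\ge c_2\delta_k\|x^k-x^{k-1}\|. \tag{7}$$

Moreover, looking at the first step of the stage,

$$m_{r_k}(x^{k-1})\ge\delta_k\quad\Longrightarrow\quad f(x^{k-1})-f(x^k)\ge c_2r_k\,m_{r_k}(x^{k-1}). \tag{8}$$

**Definition 2.** The parameters $\{(r_k,\delta_k)\}$ are *interlaced* if $\liminf_k\delta_k=0$ and for every $a>0$ there is $b>0$ with the following property. Whenever $k<k'$ and $\delta_k,\delta_{k'}<b$, some $j\in\{k,\dots,k'\}$ satisfies

$$b\le r_j\le a,\qquad\delta_j\le a. \tag{9}$$

**Remark 1.** Let $\rho_i,\eta_i$ ($i\ge0$) be positive sequences tending to zero. Let $\nu(k)$ be the exponent of the largest power of $2$ dividing $k$, so that $\nu=0,1,0,2,0,1,0,3,\dots$. Then

$$r_k=\rho_{\nu(k)},\qquad\delta_k=\eta_{\nu(k)} \tag{10}$$

are interlaced. Given $a$, choose $i$ with $\rho_i,\eta_i\le a$, and put $b=\min\{\rho_i,\eta_0,\dots,\eta_i\}$. If $\delta_k,\delta_{k'}<b$, then $k$ and $k'$ are multiples of $2^{i+1}$. Between them lies an index $j$ with $\nu(j)=i$.

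If a pair of parameters recurs and the point has not moved since its last certificate, that certificate can be reused at no cost.

**Theorem 1.** *Let $f$ be locally Lipschitz and let the parameters be interlaced. In every run of Algorithm 2, either the values of $f$ tend to $-\infty$, or all stages end and every accumulation point $x^*$ of $\{x^k\}$ satisfies*

$$\liminf_{r\downarrow0}m_r(x^*)=0\qquad\text{and}\qquad\operatorname{dist}(0,\partial f(x^*))\le\sqrt n\,\kappa(x^*). \tag{11}$$

*In particular, $0\in\partial f(x^*)$ if $f$ is semismooth at $x^*$. The same is true if only $\kappa(x^*)=0$, or if (P) holds at $x^*$.*

**Proof:** Assume that all stages end and that $x^*$ is an accumulation point. Then $f(x^k)$ decreases to $f(x^*)$.

Suppose that the first assertion in (11) fails. There is then $a>0$ such that $m_r(x^*)>a$ for all $r\in(0,a]$. Take $b$ from Definition 2. By Proposition 1 and the compactness of $[b,a]$, there is a neighborhood $U$ of $x^*$ such that

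$$m_r(x)>a\qquad\text{for all }x\in U,\ r\in[b,a].$$

Let $j$ satisfy (9). The first inequality in (7) shows that $x^j\notin U$. If $x^{j-1}\in U$, then (8) gives $f(x^{j-1})-f(x^j)\ge c_2ab$, which is impossible for large $j$. Hence

$$x^{j-1}\notin U\ \text{ and }\ x^j\notin U\qquad\text{for all large }j\text{ satisfying (9).} \tag{12}$$

For a large index $l$, let $k\le l$ be the last index with $\delta_k<b$, and let $k'>l$ be the first subsequent one. Since $\liminf\delta_k=0$, both exist, and $k\to\infty$ as $l\to\infty$. The stages $k+1,\dots,k'-1$ have tolerances at least $b$. By the second inequality in (7),

$$\|x^i-x^l\|\le\frac{f(x^k)-f(x^*)}{c_2b}\qquad(k\le i\le k'-1).$$

The right side tends to zero as $l\to\infty$.

Now let $l$ be large, along a subsequence with $x^l\to x^*$. Then all of $x^k,\dots,x^{k'-1}$ lie in $U$. By interlacing, some $j\in\{k,\dots,k'\}$ satisfies (9). At least one of $x^{j-1}$ and $x^j$ is among these points, which contradicts (12).

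This proves the first assertion in (11). The second follows from (4). Finally, suppose that (P) holds at $x^*$. The first assertion then gives $\operatorname{dist}(0,\partial_\varepsilon f(x^*))\le\varepsilon$ for every $\varepsilon>0$, and so $0\in\partial f(x^*)$. □

**Remark 2.** The descent behind Theorem 1 costs only polynomially many oracle calls. Let $f$ be $L$-Lipschitz near $B_\rho(\bar x)$, and suppose that

$$\sigma=\operatorname{dist}(0,\partial_\rho f(\bar x))>0,\qquad\kappa(\bar x,\rho)\le\frac{\sigma}{8\sqrt n}.$$

This holds for small $\rho$ at every nonstationary point of semismoothness. Let $r\le\rho/2$, $\delta\le\sigma/2$ and $\|x-\bar x\|\le\sigma r/(16\sqrt nL)$. Then (3) gives $m_r(x)\ge\sigma/2$. By (6), Algorithm 1 finds a decrease of at least $c_1r\sigma/2$ with $O\big(nL^2/((1-c_1)^2\sigma^2)\big)$ secants.

**Example 1** (the factor $\sqrt n$ is sharp). Let $n\ge2$ and $0<\varepsilon<n^{-1/2}$, and use (10) with $\rho_i=2^{-i}$. Put

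$$g=n^{-1/2}(1,\dots,1),\qquad y^i=2^{-i}g,\qquad z(y)=\frac{y_2+\dots+y_n}{n-1},$$

$$\beta_i(y)=\min\left\{\big(z(y)-z(y^i)\big)_+,\ \varepsilon\big(4^{-i}/8-\|y-y^i\|\big)_+\right\},$$

$$f(y)=y_1-z(y)+\sum_{i\ge0}\beta_i(y)+(\|y\|-2)_+^2 .$$

The $\beta_i$ have disjoint supports, and $f$ is locally Lipschitz with bounded level sets. We have $f(y^i)=f(0)$ and $e_1\in\partial f(y^i)$. The corresponding $2^{-i}$-secant at $0$, with index $1$, is zero. So there is a run with $x^k=0$ for all $k$.

Almost everywhere, $\nabla\beta_i$ equals $0$ or $\nabla z$, or has norm $\varepsilon$. On the support of $\beta_i$ we have $\beta_i(y)/\|y\|\to0$ and $z(y)/\|y\|\to n^{-1/2}$, uniformly as $i\to\infty$. Therefore $\kappa(0)=n^{-1/2}$. Every element of $\partial f(0)$ has first coordinate at least $1-\varepsilon$, and hence

$$\operatorname{dist}(0,\partial f(0))\ge(1-\varepsilon)\sqrt n\,\kappa(0).$$

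## 5 Necessity of interlacing

**Theorem 2.** *Let $n\ge2$ and let $\{r_k\}$ be bounded. Suppose that the parameters are not interlaced. Then there are a semismooth function with bounded level sets and a run of Algorithm 2, with the largest admissible steps, for which $\{x^k\}$ has a nonstationary accumulation point.*

**Proof:** If $\inf\delta_k>0$, take $f(x)=\gamma\|x\|$ with $0<\gamma<\inf\delta_k$, and $x^0=e_1$. The secant in the direction $e_1$ is $\gamma e_1$, so there is a run that never moves.

Otherwise the second requirement of Definition 2 fails for some $a>0$. Replacing $f$ by $Rf(\cdot/R)$ rescales the radii and leaves the secants unchanged, so we may assume $r_k\le1$. We may also decrease $a$ and assume $a\le1$. We construct a function $f$ and use $af$ as the objective. This amounts to running the method on $f$ with tolerances $\delta_k/a$.

The run will alternate between points $P_j$ and $Q_j$ on the first coordinate axis, and the $Q_j$ will converge to a nonstationary point.

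*1. The function on the axis.* For $j\ge1$ put

$$u_j=2^{-j},\quad t_j=u_j^2/2,\quad p_j=-2-u_j,\quad q_j=2+t_j,\quad P_j=p_je_1,\quad Q_j=q_je_1 .$$

Define a Lipschitz function $\varphi$ on $\mathbb R$ as follows.

- For $t\ge-2$, let $\varphi(t)=|t|-2$.
- On the first half of $[p_j,p_{j+1}]$, let $\varphi$ decrease linearly from $u_j^2$ to $u_{j+1}^2$. On the second half let it be constant.
- For $t\le p_1$, let $\varphi(t)=1/4+(-3-t)_+$.

Then $\partial\varphi(p_j)=[-3u_j,0]$. Checking the ranges $r\le u_j/4$, $u_j/4\le r\le u_j$ and $u_j\le r\le1$ separately gives

$$\varphi(p_j+r)-\varphi(p_j)\le-\tfrac34u_jr\qquad(0<r\le1). \tag{13}$$

The function $\varphi$ is locally piecewise affine away from $-2$. Its slopes tend to zero as $t\uparrow-2$, and it is affine just to the right of $-2$. Hence $\varphi$ is semismooth.

Put

$$w_j=\frac{\varphi(p_j)-\varphi(q_j)}{c_2(q_j-p_j)},\qquad w_j'=\frac{\varphi(q_j)-\varphi(p_{j+1})}{c_2(q_j-p_{j+1})}.$$

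Both numbers are positive and of order $u_j^2$. Choose $j_0$ so that both are at most $3u_j/4$ for $j\ge j_0$. From now on $j\ge j_0$.

*2. Blocks of stages.* By the choice of $a$, we can select numbers

$$0<b_j\le\min\{t_j^2,\ a/16,\ aw_j,\ aw_j'\}$$

and indices $k_j<k_j'<k_{j+1}$ such that $\delta_{k_j},\delta_{k_j'}<b_j$ and

$$\text{each }l\in\{k_j,\dots,k_j'\}\text{ satisfies }\ r_l<b_j\ \text{ or }\ r_l>a\ \text{ or }\ \delta_l>a. \tag{14}$$

To ensure $k_{j+1}>k_j'$, take $b_{j+1}$ smaller than $\delta_1,\dots,\delta_{k_j'}$. The last alternative in (14) does not occur for $l=k_j$ or $l=k_j'$.

*3. The function off the axis.* Prescribe the following finitely many values of a function $h_j$ of one variable:

- $h_j(0)=h_j(\pm2b_j)=0$;
- $h_j(r_l/\sqrt2)=r_l/\sqrt2$ for each $l\in\{k_j,\dots,k_j'\}$ with $r_l<b_j$;
- $h_j(-r/\sqrt2)=(1-w_j')r/\sqrt2$ for $r=r_{k_j'}$, provided $r<b_j$.

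These data are $1$-Lipschitz. Interpolate them linearly, inserting a short constant piece around each node. This gives a piecewise affine, $2$-Lipschitz function with $0\le h_j\le b_j$. It vanishes outside $[-2b_j,2b_j]$ and is constant near each node.

Let $\chi_j(t)$ equal $1$ for $|t-q_j|\le t_j/4$ and $0$ for $|t-q_j|\ge t_j/2$, and be affine in between. The supports of the $\chi_j$ are disjoint. Put

$$H(x_1,x_2)=\sum_j\chi_j(x_1)h_j(x_2).$$

Away from $(2,0)$ this sum is locally finite, so $H$ is semismooth there. At a point $y$ in the support of the $j$-th term, every $v\in\partial H(y)$ satisfies $|v_1|\le4b_j/t_j$ and $|v_2|\le2$. Thus $H$ is Lipschitz, and

$$|H(y)|+|\langle v,y-(2,0)\rangle|\le11b_j\le11t_j^2,\qquad\|y-(2,0)\|\ge t_j/2 .$$

So $H$ is semismooth at $(2,0)$ as well. Every element of $\partial H(2,0)$ has first coordinate zero.

Let $\psi(t)=2\sin(20\pi t/a)+(|t|-4)_+$. Let $\zeta(t)$ equal $0$ for $t\ge-a/8$ and $1$ for $t\le-a/4$, and be affine in between. Define

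$$f(x)=(1-\zeta(x_2))\varphi(x_1)+\zeta(x_2)\psi(x_1)+H(x_1,x_2)+(|x_2|-2)_++\sum_{i\ge3}x_i^2 .$$

This function is semismooth and coercive, and $f(te_1)=\varphi(t)$. Every element of $\partial f(2e_1)$ has first coordinate $1$. Hence $2e_1=\lim Q_j$ is not stationary.

*4. Available secants.*

(a) Consider $P_j$, any $r\le1$, and the direction $e_2$. Near the endpoint, $f(x)=\varphi(x_1)+\sum_{i\ge3}x_i^2$. So every vector in $[-3u_j,0]\,e_1$ is an $r$-secant. In particular, $0$ and $-w_je_1$ are $r$-secants.

(b) Consider $Q_j$, a radius $r\in(a,1]$, and the directions $g=-\cos\vartheta\,e_1-\sin\vartheta\,e_2$ with $\vartheta\in[\pi/6,\pi/4]$. Near the endpoint, $f(x)=\psi(x_1)+\sum_{i\ge3}x_i^2$. The secant with index $1$ is

$$\frac{\varphi(q_j)-\psi(q_j-r\cos\vartheta)}{r\cos\vartheta}\,e_1 .$$

The argument of $\psi$ covers a subinterval of $[1,3]$ longer than the period $a/10$. So $\psi$ takes both values $\pm2$. By continuity, every vector in $[-1,1]\,e_1$ is an $r$-secant.

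(c) Consider $Q_j$ and a radius $r=r_l<b_j$ from the $j$-th block. In the direction $(-e_1+e_2)/\sqrt2$, the endpoint has value $f(Q_j)$ and gradient $e_1$. The secant with index $1$ is $0$. If $l=k_j'$, then in the direction $(-e_1-e_2)/\sqrt2$ the endpoint has value $f(Q_j)-w_j'r/\sqrt2$ and gradient $e_1$. The secant with index $1$ is $w_j'e_1$.

(d) At $Q_j$, the secant in the direction $e_1$ is $e_1$ for every radius.

*5. The run.* Start at $P_{j_0}$. By (a), the run can stay at $P_j$ until stage $k_j$.

In stage $k_j$, begin Algorithm 1 with the secant $-w_je_1$. Since $w_j>\delta_{k_j}/a$, there is no certificate, and by (13) the direction $e_1$ is accepted. By the definition of $w_j$, the line search inequality holds with equality at $Q_j$. It fails beyond $Q_j$, where $\varphi$ increases. So the largest step leads to $Q_j$.

By (14) and (b)–(d), stage $k_j$ and all further stages before $k_j'$ can end at $Q_j$. Here (d) is used when $\delta_l/a>1$.

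In stage $k_j'$, begin with the secant $w_j'e_1$, which is available by (b) or (c). Again there is no certificate. The direction $-e_1$ is accepted, because $\varphi(q_j-r)-\varphi(q_j)=-r$. The line search inequality holds with equality at $P_{j+1}$. It fails beyond that point, since $\varphi\ge\varphi(p_{j+1})$ on $(-\infty,p_{j+1}]$. So the run moves to $P_{j+1}$, where the stage ends by (a).

Thus $x^{k_j}=Q_j\to2e_1$. □

**Corollary 2.** *Let $n\ge2$ and let $\{r_k\}$ be bounded. The following are equivalent.*

1. *The parameters are interlaced.*
2. *For every semismooth $f$ with bounded level sets and every run of Algorithm 2, all accumulation points of $\{x^k\}$ are stationary.*

*Neither statement holds if $r_k\to0$.*

**Proof:** The equivalence follows from Theorems 1 and 2. If $r_k\to0$, then for each $b>0$ only finitely many indices satisfy (9), so Definition 2 cannot hold. □

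Since semismooth functions satisfy (P), Theorem 2 of [1] is false if its assumption is read as (P). This is so for every choice of parameters allowed there, in every dimension $n\ge2$.

## 6 Radii tending to zero

The function in Theorem 2 is nonconvex. We first show that convexity alone does not prevent failure.

**Example 2.** Fix $c_1$ and $c_2$, and choose $M>1$ such that

$$\tau:=\frac{(1-c_2)(M-1)}{M+1+c_2(M-1)}=\sqrt{\frac2{1+M^2}}.$$

Such an $M$ exists by continuity, as one sees by comparing the two sides at $M=1$ and as $M\to\infty$. Note that $0<\tau<1$. Let

$$f(x)=|x_1|+M|x_2|,\qquad x^0=(1,1),\qquad r_k=\sqrt2\,\tau^{k-1},\qquad0<\delta_k\le\frac{M-1}{\sqrt2}.$$

Suppose that a stage starts at $(\xi,h)$ with $\xi,h>0$ and radius $r=\sqrt2h$. The case $h<0$ is symmetric. Take $g=(1,-1)/\sqrt2$, the subgradient $(1,(M-1)/2)$ at the endpoint $(\xi+h,0)$, and index $1$. The secant is $-\frac{M-1}{\sqrt2}\,g$, and Algorithm 1 accepts the direction $g$. By the first formula for $\tau$, the largest step is $(1+\tau)r$. It leads to $(\xi+(1+\tau)h,-\tau h)$.

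At this point take the direction $(M,1)/\sqrt{1+M^2}$. By the second formula for $\tau$, the endpoint lies on the first axis and has the same value of $f$. The subgradient $(1,0)$ gives the zero secant, and the stage ends. By induction,

$$x^k\to\big(2/(1-\tau),\,0\big),$$

which is not a minimizer.

We now give vanishing parameters that work for all convex functions with bounded level sets. Group the stages into *phases* $j=1,2,\dots$. In phase $j$ the tolerance is $2^{-j}$, and the *cycle* of radii

$$2^{-j-1},\ 2^{-j-2},\ \dots,\ 2^{-2j} \tag{15}$$

is repeated $16^j$ times. Then $r_k\to0$ and $\delta_k\to0$, as required in [1]. The proof selects a good scale by a telescoping argument of the kind used in quantitative differentiation [4].

**Theorem 3.** *Let $f=f_1-f_2$ with finite convex functions $f_1,f_2$ on $\mathbb R^n$, and let $\{x:f(x)\le f(x^0)\}$ be bounded. With the parameters (15), every run has, in each sufficiently late phase $j$, an iterate $z^j$ such that*

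$$\operatorname{dist}\big(0,\partial_{2^{-j}}f(z^j)\big)\le Cj^{-1/n},$$

*where $C$ does not depend on $j$. All accumulation points of $\{z^j\}$ are stationary. If $f$ is convex, all accumulation points of $\{x^k\}$ are minimizers.*

**Proof:** Since $f$ is bounded below, all stages end. A cycle of phase $j$ that contains a step lowers $f$ by at least $c_28^{-j}$. So for large $j$ one of the $16^j$ cycles contains no step. Its constant iterate $z=z^j$ satisfies $m_r(z)<2^{-j}$ for all radii in (15).

For a function $F$ write $F_r(g)=(F(z+rg)-F(z))/r$. If $F$ is convex and $v\in\partial F(z+rg)$, then

$$F_r(g)\le\langle v,g\rangle\le2F_{2r}(g)-F_r(g).$$

Now put $F=f_1+f_2$ and $D_r=F_{2r}-F_r\ge0$. Apply these inequalities to $f_1$ and $f_2$, and use $\partial f\subset\partial f_1-\partial f_2$. This gives

$$|f_r(g)-\langle v,g\rangle|\le2D_r(g)\qquad\text{for }v\in\partial f(z+rg). \tag{16}$$

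Let $L$ be a Lipschitz constant of $F$ on the set of points within distance $1$ of the level set. The sum of $D_r(g)$ over the radii (15) telescopes and is at most $2L$. Hence for one of these $j$ radii the mean of $D_r$ over $S_1$ is at most $2L/j$.

The function $D_r$ is $2L$-Lipschitz on $S_1$. If its maximum is $\mu$, then $\mu\le2L$, and $D_r\ge\mu/2$ on a cap of radius $\mu/(4L)$. This cap has normalized measure at least a constant, depending only on $n$, times $(\mu/L)^{n-1}$. Therefore $\mu\le C_nLj^{-1/n}$.

By (2) and (16), every $r$-secant at $z$ is within $2\sqrt n\,\mu$ of $\partial_rf(z)$. Together with $m_r(z)<2^{-j}$, this proves the estimate. Accumulation points of $\{z^j\}$ are stationary by the upper semicontinuity of $\partial f$.

At least one such point exists, and for convex $f$ it is a minimizer. Since the values $f(x^k)$ are nonincreasing, they converge to $\min f$. □

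## 7 Conclusions

We have determined, for $n\ge2$ and bounded radii, exactly which parameter sequences guarantee that the secant method has only stationary accumulation points on semismooth functions. They are the interlaced ones. With them the method needs no uniform approximation assumption, and it satisfies the sharp bound (11) for every locally Lipschitz objective. Vanishing radii cannot give this guarantee on all semismooth functions, but suitable ones give it on convex functions with bounded level sets.

The negative results are worst-case statements over the choices that the method leaves free. Theorem 1 gives no global rate and does not assert convergence of the whole sequence. We have not tested the new schedules numerically.
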